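# Protecting All Functions of All Small Sets of Rows in a Statistical Database

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork and Nissim showed how a database of $n$ independent rows can answer a sub-linear number $T$ of adaptive counting queries within perturbation $\tilde O(\sqrt T/\delta)$, so that the log-odds of a function of one row, fixed in advance, are unlikely to move by more than $\delta$. We give an algorithm that protects all functions of all small sets of rows at once. With probability $1-\gamma$, no function of any set $I$ of at most $r$ rows has its log-odds, given the other rows, moved by more than $\delta|I|$. For $\delta\le 1$ the perturbation is $O((\sqrt{T\Lambda}+\Lambda\log\Lambda)/\delta)$, where $\Lambda=\log(5nT/\gamma)+\delta r$. It does not depend on the number $k$ of attributes, and each query takes a linear number of arithmetic operations.

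When this bound is below $n$, it is optimal up to a constant factor, provided that $k\ge T\ge C\Lambda\log^2\Lambda$ for a constant $C$ and $\gamma\le 1/(100n^2)$. The same algorithm protects all functions of a row when the rows satisfy a multiplicative Dobrushin condition and the adversary does not know the other rows.

**Keywords:** Data Privacy, Statistical Databases, Group Privacy, Dependent Records.

## 1 Introduction

Building on work of Dinur and Nissim [2], Dwork and Nissim studied a database that answers a sub-linear number of counting queries (a SuLQ database) and adds binomial noise to each answer [6]. Their main theorem states that perturbation $\tilde O(\sqrt T/\delta)$ suffices to keep an adversary with $T$ queries from gaining confidence $\delta$ about a given property of a given row.

Later work found the optimal amount of noise for a guarantee of this kind. We strengthen the guarantee itself, in directions that [6] lists as open: privacy for all functions together, and privacy for dependent records.

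**Privacy.** Confidence is measured by log-odds. In [6] the row and the target function are fixed before the noise is drawn. An adversary, however, may read the answers first and choose its target afterwards. With $k=O(\log n)$ attributes a union bound handles this. With $k\ge T$ attributes, constant $\delta$ and polynomially many queries, the algorithm of [6] almost always breaches some function. So do its successors that add data-independent noise of similar size (Theorem 4).

We let the adversary choose, after the interaction, a set of up to $r$ rows and any function of those rows. One event of probability $1-\gamma$ must cover all these choices.

**Methodology.** Our algorithm keeps a score for each row, which measures the evidence that the answers have given about that row. A row whose score becomes large is *retired* and is no longer counted. On the actual database this almost never happens. But posterior odds depend on what the algorithm would have done on other databases, and there retirement limits the effect of any row that happens to correlate with the noise.

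The difficulty is that changing or retiring a row alters all the other scores, which may cause further retirements. We show that a single statistic of the transcript controls this effect for all databases within distance $r$. Thus we need no union bound over functions, row values or sets of rows.

### 1.1 Our Results

Throughout, $0<\delta\le1$, $0<\gamma<1$, $1\le r\le n$, and $\Lambda=\log(5nT/\gamma)+\delta r$.

1. *All functions of all small sets* (Theorem 1). We answer $T$ adaptive queries, always within perturbation $O((\sqrt{T\Lambda}+\Lambda\log\Lambda)/\delta)$. With probability $1-\gamma$, the confidence in every function of every set $I$ of at most $r$ rows, given the other rows, changes by at most $\delta|I|$.
2. *Dependent rows* (Theorem 2). Suppose the rows form unknown blocks of size at most $r$. Dependence inside a block is arbitrary, and the total multiplicative influence of the other blocks on any block is at most $\alpha<1$. Then perturbation $r\sqrt T/((1-\alpha)\delta)$, up to logarithmic factors, protects all functions of each block from an adversary who does not know the other blocks.
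3. *Optimality* (Theorem 3 and Corollary 1). If $k\ge T\ge C\Lambda\log^2\Lambda$ and $\gamma\le1/(100n^2)$, the least perturbation compatible with the guarantee in item 1 is $\Theta(\min\{n,\sqrt{T\Lambda}/\delta\})$. In this range, sets of up to $\log(1/\gamma)/\delta$ rows cost only a constant factor more than single rows. For larger sets the cost grows as $\sqrt r$ until it reaches $n$.
4. *Data-independent noise does not suffice* (Theorem 4). If $k\ge T$ and the failure probabilities are small compared with $\delta$, such noise needs magnitude of order $T/\delta$, even for $r=1$.

### 1.2 Related Work

The guarantee of [6] developed into approximate differential privacy [4,5], which allows a different bad event for each pair of neighboring databases. For that notion, Steinke and Ullman [16] proved a lower bound of order $\sqrt{T\log(1/\gamma)}/\delta$. Dagan and Kur [1] matched it for adaptive queries, using independent bounded noise, when $\log(1/\gamma)\le T/(\log^2T\log^4\log T)$. Ghazi, Kumar and Manurangsi [8] matched it in expectation for non-adaptive queries, without that restriction. Our noise distribution is a discrete variant of the rapidly decaying distributions of [1]. Our Theorem 3 adapts the row-copying argument of [16].

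A single bad event for all neighbors appears in the probabilistic differential privacy of Machanavajjhala et al. [13], which is essentially our case $r=1$. Götz et al. [10] showed that approximate differential privacy does not imply it. Pointwise maximal leakage [14] is a related one-sided notion. Kasiviswanathan and Smith [12] derived from approximate differential privacy a bound on the statistical distance between posteriors, which does not control the odds of rare properties.

There are two standard ways to protect all functions. One is pure differential privacy, which for $k\ge T$ and large $n$ needs perturbation $\Omega(T/\delta)$ [11]. The other is a union bound over the $2^k$ values of a row, which gives perturbation of order at least $\sqrt{Tk}/\delta$. Theorem 1 has no dependence on $k$.

Feldman and Zrnic [7] drop a record once its individual Rényi privacy budget is spent. Retirement resembles their rule, but our scores depend on the realized noise, as the accusation scores of fingerprinting codes depend on the realized output [17]. Taylor, Vippathalla and Coon [18] use realized privacy loss to decide when to stop an entire mechanism.

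For dependent records, Song, Wang and Chaudhuri [15] calibrate Laplace noise to the dependence. Ghosh and Kleinberg [9] showed that pure differential privacy limits inference when a matrix of multiplicative influences has norm below one. We take from them this measure of dependence and the use of Dobrushin's comparison method [3]. In Section 5 we replace pure privacy by an average bound on the variation of the likelihood, which is what permits noise of order $\sqrt T$.

## 2 Preliminaries

**Notation.** Logarithms are natural. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. Running times count operations on real numbers, including exponentiation and uniform sampling.

### 2.1 The Database Model

A database $d$ has rows $d_1,\dots,d_n\in\{0,1\}^k$. We write $\mathrm{dist}(d,d')$ for the number of rows in which $d$ and $d'$ differ, and $B(d)=\{d':\mathrm{dist}(d,d')\le r\}$.

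**Statistical Queries.** A query consists of a set $q\subseteq[n]$ and a function $g:\{0,1\}^k\to\{0,1\}$. Its exact answer is $a_{q,g}(d)=\sum_{j\in q}g(d_j)$. An adversary makes at most $T$ queries, adaptively.

A *transcript* $t$ lists the queries and replies. We write $p_d(t)$ for the probability that the mechanism, on database $d$, gives these replies to these queries. The adversary's coins are independent of $d$. By conditioning on them we may assume that it is deterministic.

**Perturbation.** A mechanism is *within perturbation* $\mathcal E$ if, with probability one, all its answers are within $\mathcal E$ of the exact answers. Our lower bounds also allow a probability of error.

### 2.2 Probability Tool

For an even function $\phi:\mathbb Z\to\mathbb R$ put $\psi(z)=\phi(z+1)-\phi(z)$. Then $\psi(-z-1)=-\psi(z)$.

**Proposition 1.** *Let $T\ge1$ and $\theta\ge\Lambda\ge1$. There is an even function $\phi$, with $\psi$ nondecreasing, such that a random integer $z$ with law $\nu(z)\propto e^{-\phi(z)}$ satisfies the following.*

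1. *$|\psi|\le 3\Lambda/(8\theta)$ everywhere.*
2. *$\Pr[|z|\ge z_0]\le2e^{-2\Lambda}$ for an integer $z_0\le 1+40\theta\sqrt{T/\Lambda}+16\theta\log(1+2\Lambda)$. Moreover, $\phi$ is affine on $[z_0,\infty)$.*
3. *$\mathbf E[e^{\theta\psi(z+h)}]\le e^{\Lambda/T}$ for every integer $1\le h\le\theta/2$.*

*Proof.* Put $\kappa_1=\sqrt{\Lambda/T}/(5\theta)$ and $\kappa_2=1/(8\theta)$. Define
$$s(u)=\min\{\kappa_1e^{u/4},\ \kappa_2(1+u)\}\qquad(0\le u\le2\Lambda),$$
and $s(u)=s(2\Lambda)$ for $u>2\Lambda$. Let $\phi(0)=0$ and $\phi(y+1)=\phi(y)+s(\phi(y))$ for $y\ge0$, and extend $\phi$ evenly. Since $s$ is positive and nondecreasing, $\psi$ is nondecreasing and $e^{-\phi}$ is summable.

1\. We have $|\psi|\le\kappa_2(1+2\Lambda)\le3\Lambda/(8\theta)$. In particular $s\le1$.

2\. Convexity gives $\phi(y+y')\ge\phi(y)+\phi(y')$ for $y,y'\ge0$. Given $u>0$, let $y$ be the least positive integer with $\phi(y)\ge u$. Summing $e^{-\phi(y+y')}$ over $y'\ge0$ and using symmetry, we get
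$$\Pr[\phi(z)\ge u]\le2e^{-u}.\tag{1}$$
Let $z_0$ be the least positive integer with $\phi(z_0)\ge2\Lambda$. It remains to bound $z_0$.

For $0\le y\le z_0-2$, the interval $[\phi(y),\phi(y+1)]$ lies in $[0,2\Lambda]$ and has length $s(\phi(y))\le1$. On this interval $s\le2s(\phi(y))$, so the integral of $1/s$ over it is at least $1/2$. Hence
$$z_0-1\le2\int_0^{2\Lambda}\frac{du}{s(u)}\le\frac8{\kappa_1}+\frac{2\log(1+2\Lambda)}{\kappa_2},$$
as claimed.

3\. Let $U=1+\phi(z)$ and $\Psi=s(\phi(|z|+2h))$. Then $|\psi(z+i)|\le\Psi$ for $0\le i\le2h$. For $y\ge0$ we have $1+\phi(y+1)\le(1+\kappa_2)(1+\phi(y))$. Since $2h\kappa_2\le1/8$, it follows that $1+\phi(|z|+2h)\le\frac65U$. Thus $\Psi\le\kappa_1e^{0.3U}$ and $\theta\Psi\le0.15U$.

Integrating (1) gives $\mathbf E[e^{3\phi(z)/4}]\le7$, so
$$V:=\mathbf E[\Psi^2e^{\theta\Psi}]\le\kappa_1^2\,\mathbf E[e^{3U/4}]\le15\kappa_1^2 .$$

We now bound the mean of $\psi(z+h)$. Let
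$$Y=\phi(z+2h)-\phi(z)=\sum_{i=0}^{2h-1}\psi(z+i).$$
Then $\mathbf E[e^{-Y}]=1$ and $|Y|\le2h\Psi\le\theta\Psi$. The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ therefore gives $\mathbf E[Y]\le2h^2V$.

Also $\mathbf E[e^{-\psi(z)}]=1$, so $\mathbf E[\psi(z)]\ge0$ by Jensen's inequality. By monotonicity every summand of $Y$ has nonnegative mean, and each of the last $h$ has mean at least $\mathbf E[\psi(z+h)]$. Hence $\mathbf E[\psi(z+h)]\le2hV\le\theta V$. Using the bound on $e^x$ again,
$$\mathbf E[e^{\theta\psi(z+h)}]\le1+\tfrac32\theta^2V\le1+\Lambda/T.\qquad\square$$

## 3 Privacy Definition

**Confidence.** As in [6], let $\mathrm{conf}(p)=\log\frac p{1-p}$. Let $d$ be drawn from an arbitrary distribution. For $I\subseteq[n]$, write $d_I$ for the rows in $I$ and $d^{-I}$ for the remaining rows. For a Boolean function $f$ of $d_I$, put
$$\Delta\mathrm{conf}^{I,f}=\Big|\mathrm{conf}\big(\Pr[f(d_I)=1\mid t,d^{-I}]\big)-\mathrm{conf}\big(\Pr[f(d_I)=1\mid d^{-I}]\big)\Big|.$$
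If $d^{-I}$ already determines $f(d_I)$, we set this quantity to zero.

**Definition 1 (Uniform Privacy).** *A mechanism is $(\delta,\gamma,r,T)$-uniformly private if, for every distribution on databases and every adversary making at most $T$ queries,*
$$\Pr\big[\text{there are } I \text{ and } f \text{ with } |I|\le r \text{ and } \Delta\mathrm{conf}^{I,f}>\delta|I|\big]\le\gamma .$$

**Relationship to the definition of [6].** For independent rows, conditioning on $d^{-I}$ does not change the prior. With $r=1$ and negligible $\gamma$, Definition 1 is then $(\delta,T)$-privacy with the quantifiers over the row and the function moved inside the probability.

**Proposition 2.**

1. *Suppose that for every $d$ and every deterministic adversary, with probability at least $1-\gamma$ the transcript produced on $d$ satisfies*
$$\Big|\log\frac{p_{d'}(t)}{p_d(t)}\Big|\le\frac\delta2\,\mathrm{dist}(d,d')\quad\text{for all }d'\in B(d).\tag{2}$$
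*Then the mechanism is $(\delta,\gamma,r,T)$-uniformly private.*
2. *If a mechanism is $(\delta,\gamma,r,T)$-uniformly private, then for every adversary, every $d'\in B(d)$ and every set $E$ of transcripts,*
$$\Pr\nolimits_d[E]\le e^{\delta\,\mathrm{dist}(d,d')}\Pr\nolimits_{d'}[E]+2\gamma .$$

*Proof.* 1. By Bayes' rule, the posterior odds of $f$ equal its prior odds times a ratio of two weighted averages of values $p_{d'}(t)$. Every $d'$ that occurs agrees with $d$ outside $I$. By (2), both averages are within a factor $e^{\delta|I|/2}$ of $p_d(t)$.

2\. Take the uniform prior on $\{d,d'\}$. Let $I$ be the set of rows where they differ, and let $f$ distinguish them. Then $\Delta\mathrm{conf}^{I,f}$ is the absolute value of the log-likelihood ratio. Conditioned on the database being $d$, it exceeds $\delta|I|$ with probability at most $2\gamma$. $\square$

## 4 Uniform Privacy of Multi-Attribute Databases

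Given $(\delta,\gamma,r,T)$, set
$$\Lambda=\log(5nT/\gamma)+\delta r,\qquad\tau=\delta/6,\qquad\lambda=48\Lambda/\delta .$$
Note that $\lambda\ge48r$. Take $\nu,\psi,z_0$ from Proposition 1 with $\theta=2\lambda$, so that $|\psi|\le\tau/4$. Let $R=z_0+r$.

Each row $j$ has a score $S_j$, initially zero. Initially no row is retired. The scores and the set of retired rows are secret.

> **Database Algorithm $\mathcal A$**
>
> Input: a query $(q,g)$.
>
> 1. Let $c_j=g(d_j)$ if $j\in q$ and row $j$ is not retired. Otherwise let $c_j=0$.
> 2. Draw a fresh $e\sim\nu$ and let $\hat a=\sum_jc_j+e$.
> 3. For every $j$, add $c_j\psi(e)$ to $S_j$. Retire every row with $|S_j|>\tau$.
> 4. If $|e|>R$, or more than $r$ rows are retired, raise the alarm. Otherwise return $\hat a$.

The alarm is part of the reply. Once it is raised, the current query and all later ones receive the exact answer plus a fresh sample of $\nu$ conditioned on $[-R,R]$. Our analysis counts every alarm as a failure of privacy. We call a transcript *quiet* if it contains no alarm.

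The main step is the following proposition. Its third part is needed only in Section 5.

**Proposition 3.** *For every database $d$ and every deterministic adversary, there is a set $G_d$ of quiet transcripts such that:*

1. *On database $d$, the transcript lies in $G_d$ with probability at least $1-\gamma$.*
2. *Every $t\in G_d$ satisfies (2).*
3. *$\sum_{t\notin G_d}\max_{d'\in B(d)}p_{d'}(t)\le\gamma$, where the sum is over the quiet final transcripts of this adversary.*

**Theorem 1.** *Let $n,k,T\ge1$, $1\le r\le n$, $0<\delta\le1$ and $0<\gamma<1$. Algorithm $\mathcal A$ is $(\delta,\gamma,r,T)$-uniformly private within perturbation*
$$R+r=O\Big(\frac{\sqrt{T\Lambda}+\Lambda\log\Lambda}{\delta}\Big).$$
*After $O(R)$ operations of preprocessing, a query takes at most $n$ evaluations of $g$ and $O(n+\log R)$ further operations.*

For the parameters of [6], take $\gamma=e^{-\log^2n}$. The perturbation is then $O((\sqrt T\log n+\log^2n\log\log n)/\delta)$ for every $k$ and every $r\le(\log^2n)/\delta$.

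*Proof of Theorem 1.* Privacy follows from Propositions 2 and 3. An answer omits at most $r$ rows and has noise at most $R$ in absolute value. The size of $R+r$ follows from Proposition 1 and $r\le\Lambda/\delta$. The tails of $\nu$ beyond $z_0$ are geometric, so its normalizing constant and its distribution function on $[-R,R]$ can be tabulated in $O(R)$ operations. Sampling is by binary search. $\square$

*Proof of Proposition 3.* Fix $d$ and the adversary, whose strategy we may take to be defined on all sequences of integer answers. Let $t$ be a quiet final transcript, with queries $(q_\ell,g_\ell)$ and answers $\hat a_\ell$. Define
$$b_{j,\ell}=\mathbf 1[j\in q_\ell]\,g_\ell(d_j),\qquad z_\ell=\hat a_\ell-\sum_jb_{j,\ell},\qquad P(t)=\prod_\ell\nu(z_\ell).$$
Thus $P$ is the law of the transcript when independent noise is added to the exact answers on $d$, with no retirement and no alarm. Under $P$, each $z_\ell$ has law $\nu$ given the past, and $b_{j,\ell}$ is determined by $z_1,\dots,z_{\ell-1}$.

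Let $w(z)=\psi(z+2r)-\psi(z-2r)\ge0$. This bounds the variation of $\psi$ on $[z-2r,z+2r]$. The statistic that controls all nearby databases is
$$M=M(t)=\max\Big\{\sum_\ell w(z_\ell),\ \ \max_{j,h}\Big|\sum_{\ell\le h}b_{j,\ell}\,\psi(z_\ell)\Big|\Big\}.$$

Let $d'\in B(d)$, and let $I$ be the set of rows where it differs from $d$. We *replay* $t$ on $d'$: we run Steps 1–3, choosing in round $\ell$ the unique noise value $e_\ell$ that produces $\hat a_\ell$. If the alarm condition is never met, then $p_{d'}(t)=\prod_\ell\nu(e_\ell)$. Otherwise $p_{d'}(t)=0$. Let $c_{j,\ell}$ be the contributions in the replay, and let $J$ be the set of rows outside $I$ that it retires.

**Lemma 1.**

1. *If $M\le\tau/2$, then $J=\emptyset$ and $|e_\ell-z_\ell|\le r$ for all $\ell$.*
2. *If $p_{d'}(t)>0$, then $|J|\le r$ and*
$$\Big|\log\frac{p_{d'}(t)}{P(t)}\Big|\le3M(|I|+|J|)+\tfrac54\tau|I| .$$

*Proof.* 1. Suppose no row outside $I$ is retired before round $h$. For $\ell\le h$ we then have $e_\ell-z_\ell=\sum_{j\in I}(b_{j,\ell}-c_{j,\ell})$. So $|e_\ell-z_\ell|\le r$ and $|\psi(e_\ell)-\psi(z_\ell)|\le w(z_\ell)$. After round $h$, the score of a row $j\notin I$ is $\sum_{\ell\le h}b_{j,\ell}\psi(e_\ell)$, which has absolute value at most $2M\le\tau$. This row is therefore not retired in round $h$. The claim follows by induction.

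2\. There is no alarm, so $|J|\le r$. Let $h_j$ be the round in which $j\in J$ is retired. Then $e_\ell=z_\ell+u_\ell-v_\ell$, where
$$u_\ell=\sum_{j\in I}b_{j,\ell}+\sum_{j\in J}b_{j,\ell}\mathbf 1[\ell>h_j]\in[0,2r],\qquad v_\ell=\sum_{j\in I}c_{j,\ell}\in[0,r].$$
Since $e_\ell+v_\ell=z_\ell+u_\ell$,
$$\log\frac{\nu(e_\ell)}{\nu(z_\ell)}=\big[\phi(e_\ell+v_\ell)-\phi(e_\ell)\big]-\big[\phi(z_\ell+u_\ell)-\phi(z_\ell)\big].$$
The two brackets are sums of $v_\ell$ and $u_\ell$ values of $\psi$. All their arguments lie in $[z_\ell-2r,z_\ell+2r]$, and so does $e_\ell$. The right side is therefore within $(u_\ell+v_\ell)w(z_\ell)$ of $v_\ell\psi(e_\ell)-u_\ell\psi(z_\ell)$. We sum each of these three terms over $\ell$.

A score stops changing once it leaves $[-\tau,\tau]$, and each step has size at most $\tau/4$. Writing $S_j$ for the final scores in the replay, we get
$$\Big|\sum_\ell v_\ell\psi(e_\ell)\Big|=\Big|\sum_{j\in I}S_j\Big|\le\tfrac54\tau|I|.$$
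A sum over $\ell>h_j$ is a difference of two initial sums, so
$$\Big|\sum_\ell u_\ell\psi(z_\ell)\Big|\le M|I|+2M|J|.$$
Finally, $\sum_\ell(u_\ell+v_\ell)w(z_\ell)\le(2|I|+|J|)M$. Adding the three bounds proves the lemma. $\square$

**Lemma 2.** $\mathbf E_P[e^{\lambda M}]\le3nTe^{\Lambda}$.

*Proof.* Let $z\sim\nu$, $X=\psi(z+2r)$ and $X'=\psi(-z+2r)$. These two variables have the same law. Since $2r\le\theta/2$, Proposition 1 gives $\mathbf E[e^{2\lambda X}]\le e^{\Lambda/T}$.

By monotonicity and the identity $-\psi(y)=\psi(-y-1)$,
$$\psi(z)\le X,\qquad-\psi(z)\le X',\qquad w(z)\le X+X'.$$
By the Cauchy–Schwarz inequality, each of $e^{\lambda\psi(z)}$, $e^{-\lambda\psi(z)}$ and $e^{\lambda w(z)}$ has mean at most $e^{\Lambda/T}$.

Counting both signs, $M$ is the maximum of at most $2nT+1$ sums. Each sum has at most $T$ terms. The $\ell$th term is one of $\pm\psi(z_\ell)$ or $w(z_\ell)$, multiplied by a coefficient in $\{0,1\}$ that is determined before round $\ell$. (The coefficient is zero once the adversary has stopped.) Conditioning round by round shows that the exponential of $\lambda$ times any one sum has mean at most $e^\Lambda$. Adding these bounds proves the lemma. $\square$

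We now define
$$G_d=\{t:\ M(t)\le\tau/2\ \text{ and }\ |z_\ell|<z_0\text{ for all }\ell\}.$$
Let $t\in G_d$. By the first part of Lemma 1, the replay on any $d'\in B(d)$ retires only rows of $I$ and has $|e_\ell|\le R$ throughout. It raises no alarm. The second part gives
$$|\log(p_{d'}(t)/P(t))|\le3\tau|I|=\delta|I|/2.$$
Taking $d'=d$ shows that $p_d(t)=P(t)$. This proves part 2.

For $t\notin G_d$ there are two cases.

- If $M>\tau/2$, Lemma 1 gives $p_{d'}(t)\le e^{9rM}P(t)\le e^{\lambda M/2}P(t)$ for all $d'\in B(d)$.
- If $M\le\tau/2$, then some $|z_\ell|\ge z_0$. Lemma 1 gives $p_{d'}(t)\le e^{\delta r/2}P(t)\le e^{\Lambda}P(t)$ for all $d'\in B(d)$.

Since $\lambda\tau/4=2\Lambda$, the sum in part 3 is at most
$$\begin{aligned}
\mathbf E_P\big[e^{\lambda M/2}\mathbf 1[M>\tau/2]\big]+e^\Lambda\cdot2Te^{-2\Lambda}
&\le e^{-2\Lambda}\,\mathbf E_P[e^{\lambda M}]+2Te^{-\Lambda}\\
&\le5nTe^{-\Lambda}\le\gamma .
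\end{aligned}$$
The first expression also bounds $P[t\notin G_d]$. As $p_d=P$ on $G_d$, part 1 follows. $\square$

The proof shows that on each database $\mathcal A$ is within statistical distance $\gamma$ of plain noise addition. Definition 1 separates the two because log-odds are sensitive to properties of very small prior probability. Those properties are the obstacle to protecting all functions when $k$ is large.

## 5 Dependency Between Rows

Theorem 1 holds for every distribution, but it conditions on the rows outside the target set. An adversary who does not know those rows may learn about them from the answers, and through them about its target. We now bound this effect.

Partition the rows into $N$ blocks of size at most $r$. Let $x_i$ be the contents of block $i$, ranging over a set $X_i$, and identify the database with $x=(x_1,\dots,x_N)$. Let $\mu$ be a strictly positive distribution on $X_1\times\dots\times X_N$. The sets $X_i$ are arbitrary, so the rows of a block may even be forced to be equal.

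Write $\mu_i(\cdot\mid x)$ for the law of block $i$ given the other blocks of $x$. Following [9], the *influence* of block $j\ne i$ on block $i$ is
$$\Gamma_{ij}=\frac12\max\log\frac{\mu_i(\sigma\mid x)}{\mu_i(\sigma\mid x')},$$
where the maximum is over $\sigma\in X_i$ and over $x,x'$ that differ only in block $j$. We call $\mu$ *$(r,\alpha)$-dependent* if $\sum_{j\ne i}\Gamma_{ij}\le\alpha$ for every $i$.

For example, suppose $\mu(x)\propto\prod_i\mathcal D_i(x_i)\prod_{i<j}e^{W_{ij}(x_i,x_j)}$. The condition holds if, for each block, the sup norms of the interactions $W_{ij}$ involving it sum to at most $\alpha/2$. All pairs of blocks may interact.

**Theorem 2.** *Let $0\le\alpha<1$, $0<\delta\le1$, $0<\gamma<1$ and $\varepsilon=(1-\alpha)\delta/90$. Run $\mathcal A$ with parameters $(\varepsilon/r,\ \gamma\varepsilon/2,\ r,\ T)$. For every $(r,\alpha)$-dependent $\mu$ and every adversary making at most $T$ queries, with probability at least $1-\gamma$,*
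$$\big|\mathrm{conf}(\Pr[f(x_i)=1\mid t])-\mathrm{conf}(\Pr[f(x_i)=1])\big|\le\delta$$
*for all blocks $i$ and all nonconstant Boolean functions $f$ on $X_i$. The perturbation is*
$$O\Big(\frac{r\,(\sqrt{T\Lambda'}+\Lambda'\log\Lambda')}{(1-\alpha)\delta}\Big),\qquad\Lambda'=\log\frac{nT}{\gamma\varepsilon}.$$

The algorithm is given $r$ and $\alpha$, but neither $\mu$ nor the partition. Conditioning on some of the blocks preserves $(r,\alpha)$-dependence, so the theorem also covers an adversary who knows any fixed collection of blocks.

*Proof.* The perturbation bound is that of Theorem 1. Fix a deterministic adversary, and write $x^{i,\sigma}$ for $x$ with block $i$ replaced by $\sigma$. For quiet $t$, let
$$\bar p(t)=\mathbf E_\mu[p_x(t)],\qquad\eta(t)=\mathbf E_\mu\Big[\mathbf 1[t\notin G_x]\max_{x'\in B(x)}p_{x'}(t)\Big].$$
By Proposition 3, $\sum_t\eta(t)\le\gamma\varepsilon/2$. Hence the quiet transcripts with $\eta(t)>\varepsilon\bar p(t)$ have total probability at most $\gamma/2$. An alarm also has probability at most $\gamma/2$. It suffices to treat a quiet $t$ with $\bar p(t)>0$ and $\eta(t)\le\varepsilon\bar p(t)$.

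Fix such a $t$. Let $L(x)=p_x(t)/\bar p(t)$ be the density of the posterior with respect to $\mu$, and let
$$D(x)=\max_{i,\sigma}|L(x^{i,\sigma})-L(x)|.$$
If $t\in G_x$, then $D(x)\le(e^{\varepsilon/2}-1)L(x)\le\varepsilon L(x)$. Otherwise $D(x)\le\max_{x'\in B(x)}p_{x'}(t)/\bar p(t)$. Therefore
$$\mathbf E_\mu[D]\le2\varepsilon.\tag{3}$$

For a real function $H$ of $x$, let $\mathrm{osc}_jH$ be the largest change in $H$ caused by changing block $j$. Let $\|H\|=\sum_j\mathrm{osc}_jH$. The next lemma is Dobrushin's comparison argument, applied with (3).

**Lemma 3.** *For every real function $F$ of $x$, $\ |\mathbf E_\mu[LF]-\mathbf E_\mu[F]|\le2\varepsilon\|F\|/(1-\alpha)$.*

*Proof.* Let $K_j$ be conditional expectation under $\mu$ given all blocks but $j$, and let $K=\frac1N\sum_jK_j$.

Two distributions whose ratios lie in $[e^{-2\Gamma},e^{2\Gamma}]$ have statistical distance at most $\tanh\Gamma\le\Gamma$. Hence, for $l\ne j$,
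$$\mathrm{osc}_l(K_jH)\le\mathrm{osc}_lH+\Gamma_{jl}\,\mathrm{osc}_jH,$$
while $\mathrm{osc}_j(K_jH)=0$. Summing over $l$ and averaging over $j$ gives
$$\|KH\|\le\Big(1-\frac{1-\alpha}N\Big)\|H\|.\tag{4}$$
Since $K_j$ is a conditional expectation and $|L-K_jL|\le D$, inequality (3) gives
$$|\mathbf E_\mu[L(H-K_jH)]|=|\mathbf E_\mu[(L-K_jL)(H-K_jH)]|\le2\varepsilon\,\mathrm{osc}_jH .$$
Thus $|\mathbf E_\mu[L(H-KH)]|\le2\varepsilon\|H\|/N$. Apply this to $H=F,KF,K^2F,\dots$ and sum the bounds using (4). The operator $K$ preserves means, so by (4) these functions converge to the constant $\mathbf E_\mu[F]$. As $\mathbf E_\mu[L]=1$, the telescoping sum proves the lemma. $\square$

Now fix $i$ and $\sigma\in X_i$, and let $F(x)=\mu_i(\sigma\mid x)/\Pr[x_i=\sigma]$. This function has mean one, and any two of its values are within a factor $e^{2\alpha}$. So $F\le e^2$, and $\mathrm{osc}_jF\le2e^2\Gamma_{ij}$ for $j\ne i$. It does not depend on block $i$, so $\|F\|\le2e^2\alpha$. By Bayes' rule,
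$$\frac{\Pr[x_i=\sigma\mid t]}{\Pr[x_i=\sigma]}=\mathbf E_\mu[F(x)L(x^{i,\sigma})].$$
By (3) the right side is within $2e^2\varepsilon$ of $\mathbf E_\mu[FL]$. By Lemma 3 it is therefore within
$$2e^2\varepsilon+\frac{4e^2\alpha\varepsilon}{1-\alpha}\le\frac{30\varepsilon}{1-\alpha}=\frac\delta3$$
of one. This holds for all $i$ and $\sigma$. The log-odds of any function of a block thus move by at most $\log\frac{1+\delta/3}{1-\delta/3}\le\delta$. $\square$

## 6 Lower Bounds on the Perturbation

### 6.1 Arbitrary Mechanisms

We use the robust form of the Tardos code stated in [16, Definition 3.2 and Theorem 3.3].

**Proposition 4 ([16]).** *There is a constant $C_0$ with the following property. Let $N\ge1$, $0<\xi\le1/10$ and $T\ge C_0N^2\log(1/\xi)$. There are a random matrix $Y\in\{\pm1\}^{N\times T}$ and a jointly distributed map $\mathrm{Trace}:[-1,1]^T\to2^{[N]}$ such that, for every algorithm $\mathcal M$ with output in $[-1,1]^T$:*

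1. *$\Pr[\|\mathcal M(Y)-\bar Y\|_1\le T/8\text{ and }\mathrm{Trace}(\mathcal M(Y))=\emptyset]\le1/100$, where $\bar Y$ is the average row.*
2. *$\Pr[i\in\mathrm{Trace}(\mathcal M(Y_{-i}))]\le\xi$ for each $i$, where $Y_{-i}$ is $Y$ with row $i$ replaced by a fixed row.*

**Theorem 3.** *Let $0<\delta\le1$, $1\le r\le n$, $0<\gamma\le1/(100n^2)$ and $\Lambda_0=\log(1/\gamma)+\delta r$. Assume $k\ge T\ge C_0\Lambda_0$. Suppose a $(\delta,\gamma,r,T)$-uniformly private mechanism, for every database and every $T$ fixed queries, has all errors at most $\mathcal E$ with probability at least $1/2$. Then*
$$\mathcal E=\Omega\big(\min\{n,\ \sqrt{T\Lambda_0}/\delta\}\big).$$

*Proof.* Let
$$m=\min\Big\{n,\ \max\Big\{r,\Big\lfloor\frac{\log(1/\gamma)}{2\delta}\Big\rfloor\Big\}\Big\}.$$
For databases at distance at most $m$, and any set $E$ of transcripts,
$$\Pr\nolimits_d[E]\le e^{\delta m}\Pr\nolimits_{d'}[E]+2m\sqrt\gamma.\tag{5}$$
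If $m=r$, this follows directly from Proposition 2. Otherwise $e^{\delta m}\le\gamma^{-1/2}$, and changing one row at a time gives an additive term of at most $2\gamma me^{\delta m}\le2m\sqrt\gamma$.

Put $\xi=e^{-\delta m}/(10n)$. Since $\log(10n)\le\frac12\log(1/\gamma)$, we have $\log(1/\xi)\le\Lambda_0$. So Proposition 4 applies with
$$N=\min\Big\{\lfloor n/m\rfloor,\ \big\lfloor\sqrt{T/(C_0\Lambda_0)}\big\rfloor\Big\}\ge1 .$$

Define $\mathcal M(Y)$ as follows. Convert the signs of $Y$ to bits and copy each row $m$ times. Pad with zeros to an $n\times k$ database, and query the first $T$ column sums. Map each answer $\hat a$ to $2\hat a/(Nm)-1$, clipped to $[-1,1]$.

If $\mathcal E\le Nm/16$, the first part of Proposition 4 shows that $\mathrm{Trace}(\mathcal M(Y))$ is nonempty with probability at least $0.49$. By the second part and (5), that probability is at most
$$N(e^{\delta m}\xi+2m\sqrt\gamma)\le0.1+0.2 .$$
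Hence
$$\mathcal E>\frac{Nm}{16}\ge\frac1{32}\min\Big\{n,\ m\sqrt{T/(C_0\Lambda_0)}\Big\}.$$
Either $m=n$ or $m\ge\Lambda_0/(5\delta)$, and the theorem follows in both cases. $\square$

**Corollary 1.** *There is a constant $C$ such that, if $k\ge T\ge C\Lambda\log^2\Lambda$ and $\gamma\le1/(100n^2)$, the least perturbation of a $(\delta,\gamma,r,T)$-uniformly private mechanism is $\Theta(\min\{n,\sqrt{T\Lambda}/\delta\})$.*

*Proof.* For the upper bound, use Theorem 1 or answer every query with zero. For the lower bound, use Theorem 3. If $T\le n^2$, then $\Lambda_0\le\Lambda\le\frac52\Lambda_0$. If $T>n^2$, both minima equal $n$. $\square$

### 6.2 Data-Independent Noise

**Theorem 4.** *Let $m=\min\{k,T\}$, and let the rows be independent and uniform. Suppose the adversary asks for the first $m$ attributes of row 1, one per query, and the mechanism adds a noise vector $Z$ that is independent of the database. The coordinates of $Z$ may be dependent. If $\Pr[\|Z\|_\infty>\mathcal E]\le\beta$, then*
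$$\Pr\big[\Delta\mathrm{conf}^{\{1\},f}\le\delta\text{ for all }f\big]\le\beta+\exp\Big(\delta-\frac m{2\mathcal E+3}\Big).$$
*In particular, if $\delta\le1$ and $\beta+\gamma\le\delta/2$, then $(\delta,\gamma,1,T)$-uniform privacy requires $2\mathcal E+3\ge m/(2\delta)$.*

*Proof.* First let $Z$ be integer-valued, with law $\rho$. Let $\omega$ be the law of the answer vector. Let $H$ be the set of possible answer vectors in $[-\mathcal E,\mathcal E+1]^m$ for which no function has its confidence changed by more than $\delta$. The probability in the theorem is at most $\beta+\omega(H)$.

If the odds of an event fall by a factor of at most $e^\delta$, then so does its probability. Apply this to the event that the queried attributes equal $\sigma$. We get
$$\rho(t-\sigma)\ge e^{-\delta}\omega(t)\qquad\text{for all }t\in H,\ \sigma\in\{0,1\}^m.$$
Let $H_u=\{t\in H:\omega(t)>u\}$. Then $e^\delta\rho>u$ on the set $H_u-\{0,1\}^m$.

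Build this set from $H_u$ one coordinate at a time, at each step taking the union with a unit translate. Before coordinate $j$ is treated, every line in direction $j$ contains at most $2\mathcal E+2$ points of the set. The step adds at least one point to every nonempty line. Therefore
$$\begin{aligned}
e^\delta=\int_0^\infty|\{e^\delta\rho>u\}|\,du
&\ge\Big(1+\frac1{2\mathcal E+2}\Big)^m\int_0^\infty|H_u|\,du\\
&\ge e^{m/(2\mathcal E+3)}\,\omega(H).
\end{aligned}$$

For real-valued $Z$, condition on its vector of fractional parts, which is visible in the answers and independent of the database. Apply the same argument in the corresponding translate of $\mathbb Z^m$, and average. The last assertion follows from $1-\delta/2\ge e^{-\delta}$. $\square$

## 7 Open Problems

**The Remaining Parameters.** For $k\ge T$ and $\gamma\le1/(100n^2)$, Theorems 1 and 3 leave a gap of up to $O(\log\Lambda)$ when $T$ lies between $C_0\Lambda$ and $C\Lambda\log^2\Lambda$. Theorem 3 also needs many attributes. We have not determined the cost of protecting sets of $r$ rows when $k$ is much smaller than $T$.

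**Stronger Dependency.** We do not know whether the factor $1/(1-\alpha)$ in Theorem 2 must multiply $\sqrt T$. It would also be useful to find weaker conditions on $\mu$ under which inequality (3) protects all functions of a row.
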